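# Duality in RKHSs without Invariant Outputs: Optimal Complexity and the Price of Robust Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The Double Representer Theorem of Laforgue, Lambert, Brogat-Motte and d'Alché-Buc makes Operator-Valued Kernel machines with infinite dimensional outputs computable, provided the kernel preserves the span of the training outputs. For a separable kernel $kA$, the exact solution then takes $n$ products with $A$. We determine how many products are needed once invariance is dropped. For the square loss, every Gram matrix and every accuracy, we prove an explicit lower bound against all adaptive randomized algorithms. A deterministic algorithm attains it up to an additive term that is independent of the accuracy, and always up to a universal factor. The bound is a logarithmic potential of the Gram spectrum, so the cost depends on how the eigenvalues cluster. For the Huber and $\epsilon$-insensitive Ridge losses, we find the exact leading constant at high accuracy. These losses can cost up to $n$ times more than the square loss. For generic Gram matrices, the sharp factor is $\lfloor(\sqrt{8n+1}-1)/2\rfloor$.

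## 1. Introduction

Functional regression and structured prediction both lead to learning functions with values in an infinite dimensional Hilbert space $\mathcal Y$. Operator-Valued Kernels (OVKs) and their vector-valued Reproducing Kernel Hilbert Spaces (vv-RKHSs) are a standard tool for such tasks (Micchelli and Pontil, 2005; Kadri et al., 2016). The Representer Theorem reduces training to finding $n$ coefficients, but each of them still lies in $\mathcal Y$.

Laforgue et al. (2020) remove this second infinite dimension by duality. Their Double Representer Theorem places the coefficients in the span of the training outputs, for a class of losses that includes the Huber and $\epsilon$-insensitive losses. It requires the kernel to leave that span invariant. This holds for identity decomposable kernels, but generally fails for the integral operators of functional regression. In that case, Laforgue et al. (2020) truncate an eigendecomposition of the output operator $A$, which has to be available.

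This paper asks how far the theorem can be extended when one is only able to apply $A$ to vectors. The training outputs may be replaced by any vectors $v_1,\dots,v_q$, chosen adaptively and at random, and we seek the least $q$ that guarantees a given accuracy. Lower bounds for one linear system (Dereziński et al., 2026; Shamir, 2026) only account for the largest eigenvalue of the input Gram matrix. Standard solvers pay for each eigenvalue separately, which leaves a gap of up to a factor $n$. We close this gap for every Gram matrix. We then show that a robust loss can be much more expensive than the square loss, because the weights it gives to the observations can make eigenvalues coincide.

Section 2 defines the computational model and states the result for the square loss. Section 3 treats robust losses. Section 4 gives examples and discusses earlier work. All proofs are in the Appendix.

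## 2. Learning in vv-RKHSs without Invariance

We first recall the dual problem, and then define its cost. Throughout, $\mathcal Y$ is a real, separable, infinite dimensional Hilbert space. The OVK is $\mathcal K(x,x')=k(x,x')A$, with $k$ a scalar kernel and $0\preceq A\preceq I$. Given a sample $(x_i,y_i)_{i\le n}$, an even, convex, smooth loss $\ell$, and $\Lambda>0$, the learning problem is

$$\min_{h\in\mathcal H_{\mathcal K}}\ \frac1n\sum_{i=1}^n\ell(h(x_i)-y_i)+\frac\Lambda2\|h\|_{\mathcal H_{\mathcal K}}^2 .$$

Let $G=[k(x_i,x_j)]_{ij}/(\Lambda n)$, and let $M=G\otimes A$ act on $\mathcal Y^n$ by $(M\alpha)_i=\sum_jG_{ij}A\alpha_j$. By duality (Laforgue et al., 2020, Theorem 3), the solution is $\hat h=\frac1{\Lambda n}\sum_ik(\cdot,x_i)A\hat\alpha_i$, where $\hat\alpha$ solves

$$\min_{\alpha\in\mathcal Y^n}\ \sum_{i=1}^n\ell^\star(\alpha_i)-\langle\alpha,y\rangle+\frac12\langle\alpha,M\alpha\rangle. \tag{1}$$

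Equivalently, $\hat\alpha$ is the zero of the optimality residual

$$E(\alpha)_i=\alpha_i-\nabla\ell\big(y_i-(M\alpha)_i\big).$$

For the square loss $\frac12\|\cdot\|^2$, one has $E(\alpha)=(I+M)\alpha-y$, and the duality gap equals $\|E(\alpha)\|^2/(2n)$.

**Notation.** The space $\mathcal Y^n$ carries its Hilbert norm, and $\ell^\star$ is the Fenchel-Legendre transform of $\ell$. The orthogonal projector onto a subspace $H$ is $\Pi_H$. The eigenvalues of $G$ are $\mu_1,\dots,\mu_n$, and

$$\tau_j=\sqrt{1+\mu_j},\qquad u_j=\log\tau_j,\qquad T=\sum_j\tau_j=\mathbf{Tr}\,(I+G)^{1/2}.$$

We write $\psi(x)=\log\coth(x/2)$ for $x>0$. It satisfies $\psi'=-1/\sinh$ and $\psi(x)\ge2e^{-x}$, with $\psi(x)\sim2e^{-x}$ at infinity.

### 2.1. Counting Operator Products

**Definition 1.** A *solver with $q$ products* knows $G$, $\ell$, $y$ and the target accuracy $\eta$. For $k=1,\dots,q$, it chooses $v_k\in\mathcal Y$ as a measurable function of the data, the previous answers and a random seed, and receives $Av_k$. It returns $\Omega\in\mathbb R^{n\times q}$, which defines

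$$\alpha_i=\sum_{k=1}^q\omega_{ik}v_k .$$

It is *$\eta$-accurate* on $(A,y)$ if $\|E(\alpha)\|\le\eta\|y\|$ with probability at least $1/2$. For the square loss, $Q(G,\eta)$ is the least $q$ for which some solver is $\eta$-accurate on all $(A,y)$.

**Remark 1.** If $A$ preserves $\mathrm{span}(y_1,\dots,y_n)$, the Double Representer Theorem gives $\eta=0$ with $q=n$ and $v_k=y_k$. Definition 1 keeps its double expansion and frees the choice of the $v_k$. The expansion is what makes the predictor available, since the predictor involves the vectors $A\alpha_i$. An algorithm with unrestricted output fits the definition after $n$ more products.

### 2.2. The Optimal Number of Products

For $0<\eta<1$, let $\sigma=\log\frac{1+\eta}{1-\eta}$, so that $\psi(\sigma)=\log(1/\eta)$. Define

$$\Phi(G,\eta)=\sup_{u>0}\ \frac1{\psi(u)}\sum_{j=1}^n\psi\big(|u-u_j|+\sigma\big). \tag{2}$$

Since $\psi(x)\approx\log(2/x)$ near $0$, the sum is a logarithmic potential of the spectrum, smoothed at scale $\eta$.

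**Theorem 1.** *For every $n$, every $G\succeq0$ and every $\eta\in(0,1/2]$,*

$$\Phi(G,\eta)\ \le\ Q(G,\eta)\ \le\ \Phi(G,\eta)+9T .$$

*Moreover $T\le3\Phi(G,\eta)$, so that $Q\le28\,\Phi$. The lower bound holds even for finite rank operators of known spectrum. The upper bound is attained by a deterministic solver.*

See Appendices A.1 and A.2 for the proof. The lower bound associates with $q$ arbitrary queries a contractive matrix function on the unit disc, with determinant $z^q$. Accuracy forces its $j$-th column to be small at a point determined by $\mu_j$, and Hadamard's inequality combines these $n$ constraints. The upper bound uses one Horner recursion for all $n$ coefficients.

At high accuracy, Theorem 1 gives the exact constant. For $\mu>0$, let

$$g(\mu)=\operatorname{arccosh}(1+2/\mu)=\psi\big(\tfrac12\log(1+\mu)\big),\qquad \gamma(G)=\max_{\mu>0}\frac{\dim\ker(G-\mu I)}{g(\mu)} .$$

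The function $1/g$ is increasing, and equivalent to $\sqrt\mu/2$ at infinity.

**Corollary 1.** *For every $G\succeq0$, $\ Q(G,\eta)/\log(1/\eta)\to\gamma(G)$ as $\eta\to0$.*

**Remark 2.** When $G\neq0$, no number of products depending only on $G$ yields an exact solution, so the invariance assumption cannot simply be removed. On the other hand, when $G$ has simple eigenvalues, the whole problem asymptotically costs the same as its single hardest equation $(I+\|G\|A)\alpha=y$.

## 3. Application to Robust Losses

We now turn to the Huber loss and the $\epsilon$-insensitive Ridge loss. Both act by giving each observation a weight that depends on its residual.

### 3.1. The Exact Rate for Reweighting Losses

**Assumption 1.** The loss $\ell$ is convex, its gradient is $1$-Lipschitz, and $\nabla\ell(e)=w(\|e\|)\,e$ for a Lipschitz function $w:[0,\infty)\to[0,1]$ that is constant near $0$.

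| Loss | $w(r)$ | Range of $w$ |
|---|---|---|
| Square | $1$ | $\{1\}$ |
| $\kappa$-Huber | $\min(1,\kappa/r)$ | $(0,1]$ |
| $\epsilon$-Ridge | $(1-\epsilon/r)_+$ | $[0,1)$ |

Let $\mathcal W$ be the set of diagonal $n\times n$ matrices with diagonal entries in the range of $w$, and write $G_W=W^{1/2}GW^{1/2}$. Robust losses are not homogeneous, so we bound the outputs. Let $Q_\ell(G,\eta,R)$ be the least $q$ for which some solver is $\eta$-accurate for the loss $\ell$ on all $(A,y)$ with $\|y\|\le R$.

**Theorem 2.** *Under Assumption 1, for every $G\succeq0$,*

$$\sup_{R>0}\ \liminf_{\eta\to0}\frac{Q_\ell(G,\eta,R)}{\log(1/\eta)}\ =\ \sup_{R>0}\ \limsup_{\eta\to0}\frac{Q_\ell(G,\eta,R)}{\log(1/\eta)}\ =\ \Gamma_\ell(G),$$

*where $\Gamma_\ell(G)=\sup_{W\in\mathcal W}\gamma(G_W)$.*

The proof is in Appendix A.4. To first order, a robust problem is thus exactly as hard as its hardest weighted Ridge problem. Finding the weights adds nothing to the leading term.

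### 3.2. The Price of Robustness

For $G\succ0$, define the *price of robustness* $\pi(G)=\Gamma_\ell(G)/\gamma(G)$.

**Theorem 3.** *Let $\ell$ be the Huber or the $\epsilon$-Ridge loss, with any positive parameter.*

1. *One has $1\le\pi(G)\le n$ for all $G\succ0$, and $\sup_G\pi(G)=n$.*
2. *With respect to Lebesgue measure on positive definite matrices,*
$$\operatorname*{ess\,sup}_G\ \pi(G)=\Big\lfloor\frac{\sqrt{8n+1}-1}2\Big\rfloor .$$
3. *For $k(x,x')=e^{-|x-x'|}$ and distinct real inputs, $\pi(G)=1$ for all $n$ and $\Lambda$.*

See Appendix A.5 for the proof. Under invariance, the same $n$ products serve all three losses. Theorem 3 measures how much of this is lost without it.

## 4. Examples and Discussion

### 4.1. Three Spectra

The following estimates are uniform in $n$ and in the accuracy. They are proved in Appendix A.6.

**Proposition 1.** *Let $\bar\mu\ge3$, $b>0$ and $\eta\le1/2$. Up to constant factors, which depend on $b$ in the last line and are otherwise universal:*

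| Spectrum of $G$ | $Q(G,\eta)$ |
|---|---|
| $\mu_j=\bar\mu$ | $\sqrt{\bar\mu}\ n\log(1/\eta)$ |
| $\mu_j=\bar\mu(1+j/n)$ | $\sqrt{\bar\mu}\,\big(n+\log(1/\eta)\big)$ |
| $\mu_j=\bar\mu\,j^{-b}$ | $T+\sqrt{\bar\mu}\log(1/\eta)$ |

The first two spectra agree within a factor $2$, yet their costs can differ by a factor of order $n$. No bound that depends only on the orders of magnitude of the eigenvalues can therefore be tight. For a diagonal $G$ with the second spectrum, a robust loss can reweight it into the first, and $\Gamma_\ell(G)$ is of order $n\sqrt{\bar\mu}$.

### 4.2. Related Work

Ridge regression with a separable kernel is known to be a Sylvester equation (Dinuzzo et al., 2011). For robust functional regression, Lambert et al. (2022) extend the dual approach using splines and truncated eigenbases. Cesa-Bianchi et al. (2015) prove lower bounds on evaluations of a scalar input kernel, which is free in our model.

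For one positive definite system of condition number $\tau^2$, the deterministic lower bound $\Omega(\tau\log(1/\eta))$ is due to Nemirovski and Yudin (1983). Dereziński et al. (2026), building on Chewi et al. (2024), prove it for randomized algorithms. Shamir (2026) gives a short proof, and Chen et al. (2026) treat complex spectra through Green's functions. These results concern a single right-hand side, which is the case $n=1$ of Theorem 1. Our handling of adaptive queries follows the Gaussian coupling of Shamir (2026, Lemma 4). His argument then uses the degree of a scalar polynomial. We use instead the determinant of a product of the elementary factors of Potapov (1955).

Shifted systems with unrelated right-hand sides are usually solved by block methods (Soodhalter, 2016). The one-sided Sylvester iteration of Batakci and Wilber (2026) similarly spends, at each step, as many products as the rank of the right-hand side. Closest to our upper bound is Osborn (2008), who extends a two-shift construction of Clark. He uses Lagrange interpolation to give systems with distinct shifts a common residual, so that one Krylov sequence serves them all. He observes that this residual becomes very large when the shifts are many or close, and proves no complexity bound. We borrow the common residual. The perturbation of the shifts and the interpolating polynomials that make it optimal are ours.

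Finally, the solver of Theorem 2 is a variant of the inexact Newton method (Dembo et al., 1982). The dimension count in Theorem 3 is that of the Ledermann bound in factor analysis (Shapiro, 1982).

## 5. Conclusion

Without invariance, the $n$ products of the Double Representer Theorem become $\Phi(G,\eta)+O(T)$ products for the square loss. For smooth robust losses, the cost is governed by the worst reweighting of the Gram matrix. The results count products in exact arithmetic. We make no claim of numerical stability, and the lower bounds do not apply when an eigenbasis of $A$ is given. A non-asymptotic version of Theorem 2 and the nonsmooth $\epsilon$-SVR loss remain open.

## A. Technical Proofs

For the square loss, an orthogonal change of the sample index preserves both Definition 1 and the norm of $\mathcal Y^n$. In A.1 and A.2, we thus take $G=\mathrm{diag}(\mu_j)$, so that $E(\alpha)_j=(I+\mu_jA)\alpha_j-y_j$.

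### A.1. Proof of Theorem 1: Lower Bound

Letting $u\to\infty$ in (2) gives $\Phi\ge e^{-\sigma}T\ge T/3$. The inequality $Q\ge\Phi$ follows from Lemma 2 below. We start with its deterministic core.

Let $t(z)=-(1-z)^2/(4z)$, which maps the unit circle onto $[0,1]$. Set

$$a_j=\tanh(u_j/2)=\frac{\tau_j-1}{\tau_j+1},\qquad d_j(z)=\frac{\sqrt{1-a_j^2}}{1-a_jz}.$$

The function $1/t$ is holomorphic in the open unit disc and equals $-\mu_j$ at $a_j$. Let $\nu_j$ be the image under $t$ of the probability measure $|d_j(e^{i\theta})|^2d\theta/2\pi$.

Call a sequence of vector polynomials $p_1,\dots,p_q\in\mathbb R[t]^n$ *admissible* if

$$p_k\in\mathbb R^n+\mathrm{span}\{p_l,\ tp_l:\ l<k\}\quad\text{for all }k.$$

Given $\Omega$, its *residuals* are $r_j=\mathbf e_j-(1+\mu_jt)\sum_k\omega_{jk}p_k$, where $(\mathbf e_j)$ is the canonical basis. They have degree at most $q$. For weights $c_1,\dots,c_n>0$, write $\|r\|_c^2=\sum_ic_i\int\langle r,\mathbf e_i\rangle^2d\nu_i$.

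**Lemma 1.** *For every admissible sequence, every $\Omega$ and all weights $c$, there exist $s_1,\dots,s_n\in[0,1]$ such that $c_js_j^2\le\|r_j\|_c^2$ and, for all $u>0$,*

$$e^{-q\psi(u)}\le\prod_{j=1}^n\frac{\rho_j+s_j}{1+\rho_js_j},\qquad\text{where }\rho_j=\tanh\frac{|u-u_j|}2 .$$

*Proof.* Substitute $t=t(z)$, and let $D=\mathrm{diag}(\sqrt{c_i}\,d_i)$. We build matrix polynomials $\Theta_0=I,\Theta_1,\dots,\Theta_q$ in $z$ such that $\Theta_kD\,tp_l$ is holomorphic at $0$ for all $l\le k$. Multiplying by $1/t$, the same then holds for $\Theta_kDp_l$.

Given $\Theta_{k-1}$, admissibility shows that $f=\Theta_{k-1}Dp_k$ is holomorphic at $0$. Choose a rank one orthogonal projector $P$ with $Pf(0)=f(0)$, and set

$$\Theta_k=(I-P+zP)\,\Theta_{k-1}.$$

Then $\Theta_kDp_k$ vanishes at $0$, which cancels the simple pole of $t$ and completes the induction. The matrix $\Theta=\Theta_q$ is unitary on the circle and contractive in the disc, and $\det\Theta=z^q$.

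Near the closed disc, the only possible pole of $F_j=\Theta Dr_j$ is $0$. The identity

$$F_j=\Theta D\mathbf e_j-(1/t+\mu_j)\sum_k\omega_{jk}\,\Theta D\,tp_k$$

shows that there is no such pole. It also shows that $F_j(a_j)=\sqrt{c_j/(1-a_j^2)}\ \Theta(a_j)\mathbf e_j$. Let $s_j=\|\Theta(a_j)\mathbf e_j\|$. Cauchy's formula and the Cauchy-Schwarz inequality give

$$c_js_j^2=(1-a_j^2)\|F_j(a_j)\|^2\le\int_0^{2\pi}\|F_j(e^{i\theta})\|^2\frac{d\theta}{2\pi}=\|r_j\|_c^2 .$$

Now take $z=\tanh(u/2)=e^{-\psi(u)}$, for which $|z-a_j|/(1-a_jz)=\rho_j$. The Schwarz-Pick lemma, applied to the inner product of $\Theta\mathbf e_j$ with any unit vector, yields $\|\Theta(z)\mathbf e_j\|\le(\rho_j+s_j)/(1+\rho_js_j)$. Hadamard's inequality $|\det\Theta(z)|\le\prod_j\|\Theta(z)\mathbf e_j\|$ concludes. ∎

**Lemma 2.** *Let $0<\eta<1$ and $q<\Phi(G,\eta)$. There exist a finite dimensional subspace $H\subset\mathcal Y$, an operator $0\preceq A_0\preceq I$ on $H$, and $y^0\in H^n$ of any prescribed positive norm, with the following property. Let $U$ be a uniformly random orthogonal map of $H$. Let $y_i=Uy_i^0$ and $A=UA_0U^\top$, extended by $0$ on $H^\perp$. Then every solver with $q$ products, even one that knows $H$, $A_0$ and $y^0$, has $\|(I+M)\alpha-y\|>\eta\|y\|$ with probability at least $3/4$.*

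*Proof.* **Choice of the weights.** For a given $u$, let

$$f_j(x)=\log\frac{1+\rho_j\sqrt x}{\rho_j+\sqrt x}.$$

The addition formula for $\tanh$ gives $f_j(\eta^2)=\psi(|u-u_j|+\sigma)$. We can therefore fix $u>0$ and $\eta'\in(\eta,1)$ with $q\psi(u)<\sum_jf_j(\eta'^2)$. The function

$$-f_j'(x)=\frac{1-\rho_j^2}{2\sqrt x\,(\rho_j+\sqrt x)(1+\rho_j\sqrt x)}$$

is positive and decreasing, so $f_j$ is convex. Take $c_j=-f_j'(\eta'^2)$. By Lemma 1 and convexity,

$$q\psi(u)\ \ge\ \sum_jf_j(s_j^2)\ \ge\ \sum_jf_j(\eta'^2)-\sum_jc_j(s_j^2-\eta'^2).$$

Hence, for every admissible sequence and every $\Omega$,

$$\sum_j\|r_j\|_c^2\ \ge\ \sum_jc_js_j^2\ >\ \eta'^2\sum_jc_j. \tag{3}$$

**The instance.** Pool the Gauss quadrature nodes of $\nu_1,\dots,\nu_n$. This gives $t_1,\dots,t_m\in[0,1]$ and $\lambda_{il}\ge0$ such that $\int p\,d\nu_i=\sum_l\lambda_{il}p(t_l)$ whenever $\deg p\le2q$.

Let $H$ be an orthogonal sum of spaces $H_1,\dots,H_m$, each of dimension $N\ge n+2q$, and let $A_0=t_lI$ on $H_l$. Choose orthonormal vectors $o_{l1},\dots,o_{ln}\in H_l$ and set

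$$y_i^0=\sum_l\sqrt{c_i\lambda_{il}}\ o_{li},\qquad Jp=\sum_i\langle p,\mathbf e_i\rangle(A_0)\,y_i^0\quad\text{for }p\in\mathbb R[t]^n .$$

Then $J\mathbf e_j=y_j^0$, $J(tp)=A_0Jp$, and $\|Jp\|=\|p\|_c$ when $\deg p\le q$. Also $\|y^0\|^2=\sum_ic_i$. Rescaling $c$ preserves (3), so this norm can be prescribed.

**Adaptive queries.** Fix the seed of the solver. Let $v_k^0=U^\top\Pi_Hv_k$, and

$$S_k=\mathrm{span}\{y_i^0,\ v_l^0,\ A_0v_l^0:\ i\le n,\ l\le k\}.$$

We construct independent standard Gaussian vectors $\xi_1,\dots,\xi_q$ of $H$ such that

$$v_k^0\in S_{k-1}+\mathbb R\xi_k. \tag{4}$$

Let $\mathcal F_k$ record $(\xi_l,v_l^0)_{l\le k}$ and the restriction of $U$ to $S_k$. We maintain the property that, given $\mathcal F_k$, the map $U$ is uniform among orthogonal maps with that restriction. It holds for $k=0$.

The record $\mathcal F_{k-1}$ determines $y$ and the answers $Av_l=UA_0v_l^0$ for $l<k$, hence also $v_k$. It thus determines the component of $v_k^0$ in $S_{k-1}$, and the norm of its component in $H\ominus S_{k-1}$. If that norm is zero, draw $\xi_k$ independently. Otherwise, the direction of this second component is conditionally uniform on the unit sphere of $H\ominus S_{k-1}$. Multiply this direction by an independent chi variable with $\dim(H\ominus S_{k-1})$ degrees of freedom, and add an independent standard Gaussian vector of $S_{k-1}$.

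In both cases, $\xi_k$ is standard Gaussian given $\mathcal F_{k-1}$, and (4) holds. Apart from independent randomness, passing to $\mathcal F_k$ reveals the preimage under $U$ of one known vector, then the image of another. By invariance of the Haar measure, conditional uniformity is preserved.

**Conclusion.** Let $Z=\mathrm{span}\{\Pi_{H_l}\xi_k:l\le m,\ k\le q\}$, which is invariant under $A_0$. By (4) and induction, $v_k^0\in Jp_k+Z$ for some random admissible sequence $(p_k)$. Therefore

$$-U^\top\Pi_HE(\alpha)_j\in Jr_j+Z .$$

Let $\zeta=\sum_{l,i}\|\Pi_Zo_{li}\|^2$. Since $Jr_j$ lies in the span of the $o_{li}$, its squared distance to $Z$ is at least $(1-\zeta)\|r_j\|_c^2$. The space $Z$ is a sum of uniformly random $q$-dimensional subspaces of the $H_l$, so $\mathbb E\zeta=mnq/N$. For $N$ large, Markov's inequality gives $(1-\zeta)\eta'^2\ge\eta^2$ with probability at least $3/4$. On this event, (3) yields $\|E(\alpha)\|>\eta\|y\|$. ∎

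### A.2. Proof of Theorem 1: Upper Bound

**Separating the eigenvalues.** Order $u_1\le\dots\le u_n$. Split $[0,1]$ into consecutive intervals of lengths $\tau_j/T$, with midpoints $m_1<\dots<m_n$. Set

$$u_j'=u_j+\eta m_j/4,\qquad\mu_j'=e^{2u_j'}-1,\qquad t_j=-1/\mu_j',\qquad g_j=\psi(u_j').$$

The $t_j$ are distinct, $1-2t_j=\cosh g_j$, and $g_j\ge2e^{-1/8}/\tau_j\ge1.764/\tau_j$. We claim that

$$\sum_{i\ne j}\psi(|u_i'-u_j'|)\ \le\ \Phi g_j+\log\frac{5\eta}4+\frac{4T}{\tau_j}. \tag{5}$$

Let $\sigma'=5\eta/2$. Since $\eta\le1/2$, we have $\sigma\le2\eta\log3$, and so $\sigma+\eta/4\le\sigma'$. Taking $u=u_j'$ in (2), and using $\psi(\sigma')\ge\log(2/\sigma')$, gives

$$\Phi g_j\ \ge\ \log\frac4{5\eta}+\sum_{i\ne j}\psi(|u_i-u_j|+\sigma').$$

For $x\ge0$ and $0<s\le\sigma'$, the inequality $\sinh(x+z)\ge e^xz$ implies $\psi(x+s)-\psi(x+\sigma')\le e^{-x}\log(\sigma'/s)$. Apply this with $x=|u_i-u_j|$ and $s=\eta|m_i-m_j|/4$, for which $x+s=|u_i'-u_j'|$ and $e^{-x}\le\tau_i/\tau_j$. The differences sum to at most

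$$\frac T{\tau_j}\sum_{i\ne j}\frac{\tau_i}T\log\frac{10}{|m_i-m_j|}\ \le\ \frac T{\tau_j}\int_0^1\log\frac{10}{|z-m_j|}\,dz\ \le\ \frac T{\tau_j}(1+\log20)\ \le\ \frac{4T}{\tau_j}.$$

The first inequality is Jensen's inequality on each interval. This proves (5).

**Polynomials with a prescribed zero.** We construct $\varphi_i$, of degree $2\lceil\tau_i\rceil$, such that

$$0\le\varphi_i\le1\ \text{ on }[0,1],\qquad\varphi_i(t_i)=0,\qquad|\varphi_i(t_j)|\ge e^{-\psi(|u_i'-u_j'|)}\ \text{ for }j\ne i. \tag{6}$$

Let $d=\lceil\tau_i\rceil$ and $X(t)=(1+\mathrm{Ch}_d(1-2t))/2$, where $\mathrm{Ch}_d$ is the Chebyshev polynomial of degree $d$. Then $X$ maps $[0,1]$ into itself, and $X(t_j)=\cosh^2(dg_j/2)\ge1$. As $\sinh(0.882)>1$, we have $X(t_i)\ge2$. The polynomial

$$\varphi_i=X\,\frac{X(t_i)-X}{X(t_i)-1}$$

thus has the first two properties.

For the third, let $a=|g_i-g_j|/2$ and $b=(g_i+g_j)/2$. Using $\sinh(db)\ge e^{dg_j/2}\sinh(dg_i/2)$, and then $b-a\le g_j$, we get

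$$|\varphi_i(t_j)|\ \ge\ \frac{\sinh(da)\sinh(db)}{\sinh^2(dg_i/2)}\ \ge\ e^{dg_j}\frac{\sinh(da)}{\sinh(db)}\ \ge\ \frac{1-e^{-2da}}{1-e^{-2db}}.$$

The function $(1-e^{-2dx})/(1-e^{-2x})=\sum_{k<d}e^{-2kx}$ is nonincreasing. The last ratio is therefore at least

$$\frac{1-e^{-2a}}{1-e^{-2b}}\ \ge\ \frac{|e^{-g_i}-e^{-g_j}|}{1-e^{-g_i-g_j}}\ =\ \tanh\frac{|u_i'-u_j'|}2,$$

which proves (6).

**Interpolation.** Let $N=\lceil\Phi+4T\rceil$ and

$$L_j(t)=\frac{\mathrm{Ch}_N(1-2t)}{\cosh(Ng_j)}\prod_{i\ne j}\frac{\varphi_i(t)}{\varphi_i(t_j)} .$$

Then $L_j(t_i)=\delta_{ij}$, and $\deg L_j\le q:=N+2\sum_i\lceil\tau_i\rceil\le\Phi+9T$. By (5) and (6),

$$\sup_{[0,1]}|L_j|\ \le\ \frac{5\eta}2\,e^{-4Tg_j+4T/\tau_j}\ \le\ \frac{5\eta}2\,e^{-3T/\tau_j}\ \le\ \frac{\eta\,\tau_j}{8T}. \tag{7}$$

The last step uses $xe^{-3x}\le1/20$ for $x\ge1$.

**The solver.** Let $c_j=\sqrt{\tau_j/T}$, so that $\sum_jc_j^2=1$.

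1. Expand $P(t)=\sum_jL_j(t)\,y_j/c_j$ as $\sum_{k=0}^qt^kb_k$, with $b_k\in\mathcal Y$.
2. Set $v_q=b_q$, and $v_k=Av_{k+1}+b_k$ for $k=q-1,\dots,0$.
3. Return $\alpha_j=c_j\sum_{k=1}^qt_j^k\,v_k$.

The queried vectors are $v_q,\dots,v_1$, so this is a solver with $q$ products. Telescoping gives $(sI-A)\sum_{k=1}^qs^{k-1}v_k=P(s)-v_0$ for every real $s$. At $s=t_j$, this reads

$$(I+\mu_j'A)\alpha_j=y_j-c_jv_0 .$$

Moreover $v_0=\sum_jL_j(A)y_j/c_j$, so (7) gives $\|v_0\|\le\frac\eta8\sum_jc_j\|y_j\|\le\frac\eta8\|y\|$.

Finally, let $B_j=(\mu_j'-\mu_j)A(I+\mu_j'A)^{-1}$. This operator is positive semi-definite, of norm at most $1-e^{-2(u_j'-u_j)}\le\eta/2$. We have

$$-E(\alpha)_j=c_j(I-B_j)v_0+B_jy_j .$$

Hence $\|E(\alpha)\|\le(\eta/8+\eta/2)\|y\|\le\eta\|y\|$. ∎

### A.3. Proof of Corollary 1

Taking $u=u_j$ in (2), for the indices with $\mu_j>0$, gives

$$\Phi(G,\eta)\ge\gamma(G)\log(1/\eta). \tag{8}$$

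We prove the converse in a uniform form, which is needed in A.4. For every compact set $\mathcal G$ of positive semi-definite matrices,

$$\limsup_{\eta\to0}\ \sup_{G\in\mathcal G}\frac{\Phi(G,\eta)}{\log(1/\eta)}\ \le\ \sup_{G\in\mathcal G}\gamma(G). \tag{9}$$

By compactness, it suffices to bound the ratio in (2) along sequences $\eta_k\to0$, $G_k\to G\in\mathcal G$ and $u^{(k)}\to u\in[0,\infty]$. Each term of its numerator is at most $\log(1/\eta_k)$.

- If $u=0$, the denominator diverges, so the ratio is $o(\log(1/\eta_k))$.
- If $u=\infty$, the ratio stays bounded, because $\psi(x)\sim2e^{-x}$.
- Otherwise, the terms with $u_j(G)\ne u$ stay bounded and the denominator tends to $\psi(u)$. The ratio is then at most $(\gamma(G)+o(1))\log(1/\eta_k)$.

This proves (9), and Theorem 1 concludes. ∎

### A.4. Proof of Theorem 2

Write $L=1+\|G\|$, $e(\alpha)=y-M\alpha$ and $W(\alpha)=\mathrm{diag}\,w(\|e(\alpha)_i\|)$. Thus $E(\alpha)=\alpha-W(\alpha)e(\alpha)$. Since $\ell^\star$ is $1$-strongly convex, (1) has a unique solution $\hat\alpha$. We use two facts.

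First,

$$L^{-1}\|E(\alpha)\|\le\|\alpha-\hat\alpha\|\le L\|E(\alpha)\|. \tag{10}$$

Indeed, let $\delta=\alpha-\hat\alpha$ and $p_i=\nabla\ell(e(\alpha)_i)-\nabla\ell(e(\hat\alpha)_i)$, so that $E(\alpha)=\delta-p$. The bound $\|p\|\le\|G\|\|\delta\|$ gives the left inequality. Cocoercivity of $\nabla\ell$ gives

$$\|p\|^2\le-\langle p,M\delta\rangle=-\langle p,Mp\rangle-\langle p,ME(\alpha)\rangle\le\|G\|\|p\|\|E(\alpha)\|,$$

and hence the right one.

Second, for diagonal $0\preceq W\preceq I$,

$$(I+WM)^{-1}=I-W^{1/2}(I+G_W\otimes A)^{-1}W^{1/2}M. \tag{11}$$

In particular, this operator and its adjoint $(I+MW)^{-1}$ have norm at most $L$.

#### A.4.1. Lower Bound

Fix $W=\mathrm{diag}(w_i)\in\mathcal W$ with $\gamma(G_W)>0$. As $w$ is constant near $0$, we can write $w_i=w(r_i)$ with $r_i>0$. Let $\mathcal I=\{i:w_i>0\}$, and let $G'$ be the principal submatrix of $G_W$ on $\mathcal I$, so that $\gamma(G')=\gamma(G_W)$. Set

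$$w_*=\min_{i\in\mathcal I}w_i,\qquad\beta=\frac{\sqrt{w_*}\,\min_ir_i}L,\qquad R=2\|r\|_2,\qquad C_0=\frac{L^2R}{\beta\sqrt{w_*}} .$$

Suppose that $C_0\eta<1$ and $q<\Phi(G',C_0\eta)$. Take the random instance $(A,b)$ of Lemma 2 for $G'$ and accuracy $C_0\eta$, with $\|b\|=\beta$. We embed it in a problem with loss $\ell$ whose optimal weights are exactly $W$.

Let $\tilde y_i=b_i/\sqrt{w_i}$ for $i\in\mathcal I$, and $\tilde y_i=0$ otherwise. Let $\tilde e=(I+MW)^{-1}\tilde y\in H^n$. The norms $\|\tilde e_i\|$ are at most $r_i$ and do not depend on $U$. Fix a unit vector $o\in H^\perp$, and define

$$y_i=\tilde y_i+\zeta_io,\qquad\hat e_i=\tilde e_i+\zeta_io,\qquad\text{with }\zeta_i=\sqrt{r_i^2-\|\tilde e_i\|^2}.$$

Then $\|y\|\le R$ and $\|\hat e_i\|=r_i$. Since $Ao=0$, we also have $(I+MW)\hat e=y$. It follows that $E(W\hat e)=0$, that is, $\hat\alpha=W\hat e$.

The vector $\hat x=(w_i^{-1/2}\Pi_H\hat\alpha_i)_{i\in\mathcal I}=(\sqrt{w_i}\,\tilde e_i)_{i\in\mathcal I}$ therefore solves $(I+G'\otimes A)\hat x=b$.

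The $\zeta_i$ are deterministic, so $y$ can be formed from $b$. Given a solver for $\ell$ with $q$ products, run it on $y$, replace each query by its projection onto $H$, and return $x_i=w_i^{-1/2}\Pi_H\alpha_i$ for $i\in\mathcal I$. This is a square loss solver with $q$ products. If $\|E(\alpha)\|\le\eta\|y\|$, then (10) gives

$$\|(I+G'\otimes A)x-b\|\le L\|x-\hat x\|\le L^2\eta R/\sqrt{w_*}=C_0\eta\|b\| .$$

By Lemma 2, this event has probability at most $1/4$. Together with (8), we obtain

$$Q_\ell(G,\eta,R)\ \ge\ \Phi(G',C_0\eta)\ \ge\ \gamma(G_W)\log\frac1{C_0\eta}.$$

Let $\eta\to0$, and take the supremum over $W$.

#### A.4.2. Upper Bound

Fix $R$ and a small $\theta\in(0,1/2]$. Constants $C$ and $C_1$ depend only on $G$, $\ell$ and $R$.

**Initialization.** Proximal gradient descent on (1) with step $1/L$ is a contraction of ratio $L/(L+1)$, and uses $n$ products per step. As $\|\hat\alpha\|\le L\|y\|$, a number of steps depending only on $G$ and $\theta$ gives $\alpha^0$ with $\|\alpha^0-\hat\alpha\|\le\theta\|y\|$.

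Compute $e^0=e(\alpha^0)$ and $W_0=W(\alpha^0)$. Since $\|e^0\|\le C$, the matrix $W_0$ lies in a compact set $\mathcal W_R\subset\mathcal W$ that does not depend on $\theta$. Let $\Phi_\theta=\sup_{W\in\mathcal W_R}\Phi(G_W,\theta)$.

By (11) and Theorem 1, for any $b\in\mathcal Y^n$, at most $\Phi_\theta+C$ products yield a vector $\mathrm S(b)$, together with $M\,\mathrm S(b)$, such that

$$\|\mathrm S(b)-(I+W_0M)^{-1}b\|\le\|G\|\,\theta\,\|b\| .$$

Compute once $z^i=\mathrm S(b^i)$ for $i\le n$, where $b^i$ has $e_i^0$ in position $i$ and zeros elsewhere.

**One round.** Given $\alpha$ and $M\alpha$, compute $x=\mathrm S(E(\alpha))$. Let $\alpha^+$ minimize $\|E\|$ over the affine space $\alpha-x+\mathrm{span}(z^1,\dots,z^n)$. A minimizer exists by (10), and finding it requires no further product. We show that if $\|E(\alpha)\|\le\|E(\alpha^0)\|$, then

$$\|E(\alpha^+)\|\le C_1\theta\,\|E(\alpha)\|. \tag{12}$$

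Write $\delta=\alpha-\hat\alpha$, $W=W(\alpha)$ and $\hat W=W(\hat\alpha)$. By (10), $\|\delta\|\le L^2\theta R$. Since $w$ is Lipschitz,

$$\|W-\hat W\|\le C\|\delta\|,\qquad\|W_0-\hat W\|\le C\theta,\qquad\|e(\alpha)-e^0\|\le C\theta .$$

The identity $E(\alpha)=(I+\hat WM)\delta-(W-\hat W)e(\alpha)$ can be rewritten as

$$(I+W_0M)\delta=E(\alpha)+\sum_i(W-\hat W)_{ii}\,b^i+\xi,$$

where $\xi=(W_0-\hat W)M\delta+(W-\hat W)(e(\alpha)-e^0)$ has norm at most $C\theta\|\delta\|$. Applying $(I+W_0M)^{-1}$ gives

$$\Big\|\delta-x-\sum_i(W-\hat W)_{ii}\,z^i\Big\|\le C\theta\|\delta\| .$$

The affine space thus contains a point within $C\theta\|\delta\|$ of $\hat\alpha$, and (10) yields (12).

**Total cost.** When $C_1\theta<1$, inequality (12) can be iterated from $\alpha^0$. The components of all iterates lie in the span of the queried vectors. Therefore

$$\limsup_{\eta\to0}\frac{Q_\ell(G,\eta,R)}{\log(1/\eta)}\ \le\ \frac{\Phi_\theta+C}{\log(1/(C_1\theta))}.$$

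By (9), the upper limit of the right-hand side as $\theta\to0$ is at most $\Gamma_\ell(G)$. ∎

### A.5. Proof of Theorem 3

For both losses, the range of $w$ contains $(0,1)$. We begin with two observations.

**(a)** The eigenvalues of $G_W$ are at most $\|G\|$, and $\gamma(G)\ge1/g(\|G\|)$. So $\pi(G)$ is at most the largest multiplicity of a positive eigenvalue $\mu$ of some $G_W$. If $\mathcal I$ is the support of $W$, this multiplicity is the nullity of $G_{\mathcal{II}}-\mu W_{\mathcal{II}}^{-1}$.

**(b)** Let $\Delta\succ0$ be diagonal. For $0<\mu<\min_i\Delta_{ii}$, the matrix $W=\mu\Delta^{-1}$ belongs to $\mathcal W$, and $G_W-\mu I=W^{1/2}(G-\Delta)W^{1/2}$. Hence

$$\Gamma_\ell(G)\ge\dim\ker(G-\Delta)\big/g(\min_i\Delta_{ii}).$$

**Item 1.** Taking $W=sI$ with $s\uparrow1$ gives $\pi\ge1$, and (a) gives $\pi\le n$. If $G$ is diagonal with distinct entries, (b) with $\Delta=G$ gives $\pi(G)\ge n\,g(\max_j\mu_j)/g(\min_j\mu_j)$. This tends to $n$ as all entries tend to $1$.

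**Item 2.** The stated value is the largest integer $m$ with $m(m+1)/2\le n$. Recall that the symmetric matrices of a given size and of nullity $d$ form a submanifold of codimension $d(d+1)/2$. Its tangent space at $S$ is $\{X:Z^\top XZ=0\}$, where the columns of $Z$ form a basis of $\ker S$.

If $d>m$, this codimension exceeds $n$. Adding arbitrary diagonal matrices to the submanifold then produces a null set. Applying this to each principal submatrix, (a) gives $\pi(G)\le m$ almost everywhere.

Conversely, choose $Z\in\mathbb R^{n\times m}$ whose rows include the $m(m+1)/2$ vectors $\mathbf e_a$ and $\mathbf e_a+\mathbf e_b$, $a<b$. Then $\Delta\mapsto Z^\top\Delta Z$ maps diagonal matrices onto symmetric $m\times m$ matrices. Let $S_0$ be the orthogonal projector with kernel $\mathrm{range}(Z)$. The map $(\Delta,S)\mapsto\Delta+S$, with $\Delta$ diagonal and $S$ of nullity $m$, is a submersion at $(0,S_0)$. The image of $\{\|\Delta\|<1,\ \|S\|<2\}$ thus contains a nonempty open set $\mathcal O$.

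For $0<s<1/3$, every $G\in I+s\mathcal O$ is positive definite, and almost every such $G$ has simple eigenvalues. For those, (b) applied to $I+s\Delta$ gives $\pi(G)\ge m\,g(1+3s)/g(1-s)$. Let $s\to0$.

**Item 3.** Order the inputs. Each $G_{\mathcal{II}}$ is a multiple of the covariance matrix of an Ornstein-Uhlenbeck process at distinct times. Its inverse is therefore tridiagonal, with nonzero entries next to the diagonal. For diagonal $\Delta\succ0$,

$$G_{\mathcal{II}}-\Delta=G_{\mathcal{II}}\,(\Delta^{-1}-G_{\mathcal{II}}^{-1})\,\Delta .$$

A null vector of the middle factor is determined by its first coordinate. The nullity is thus at most $1$, and (a) concludes. ∎

### A.6. Proof of Proposition 1

The lower bounds follow from $\Phi\ge T/3$ and (8).

For the upper bounds, write $\tau=e^u$ and $\mu=\tau^2-1$. Since $2/\tau\le\psi(u)$,

$$\psi(|u-u_j|)=\psi(u)+2\log\frac{\tau+\tau_j}{\tau+1}+\log\frac1{|1-\mu_j/\mu|}\ \le\ \tau_j\psi(u)+\log\frac1{|1-\mu_j/\mu|}.$$

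The last logarithm is negative if $\mu_j>2\mu$. If $\mu_j<\mu/2$, it is at most $2\mu_j/\mu\le2\tau_j/\tau\le\tau_j\psi(u)$. Therefore

$$\Phi\ \le\ 2T+\sup_{\mu>0}\ \frac{\sqrt{1+\mu}}2\sum_{j:\ \mu/2\le\mu_j\le2\mu}\log\frac1{\max(\eta,\,|1-\mu_j/\mu|)} .$$

For the three spectra, the sum is empty unless $\mu\le4\bar\mu$. It is at most $n\log(1/\eta)$, which settles the first line.

For the other two, suppose that the sum is nonempty. In the second line, take $J=n$ and define $x$ by $\mu=\bar\mu(1+x/n)$. In the third, let $J$ be the largest index in the sum and define $x$ by $\mu=\bar\mu x^{-b}$. In both cases $J\sqrt{1+\mu}\le2T$. The indices in the sum also satisfy $|1-\mu_j/\mu|\ge c|j-x|/J$, where $c=1/4$ in the second line and $c\in(0,1]$ depends only on $b$ in the third.

The index closest to $x$ contributes at most $\log(1/\eta)$. The $k$-th next one is at distance at least $k/2$ from $x$, so the others contribute at most $\sum_{k\le J}\log(2J/(ck))\le J\log(2e/c)$. Hence $\Phi=O(T+\sqrt{\bar\mu}\log(1/\eta))$, and Theorem 1 concludes. ∎
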